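\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\ci{\!\perp\!}

\begin{document}

\title[]{One Variable Reveals a Whole Network: Interference and Non-Interference in Discrete Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chain graphs are a standard model for treatments whose effects spread through a network by contagion. We show that, for binary outcomes, the mean of a single variable as a function of the doses determines the network, the joint distribution of the outcomes and all the causal effects. No outcome needs to be observed, and the variable may depend on the outcomes in an unknown way. With four doses that act linearly on the logit scale, this holds for every connected network and all parameter values. With three doses of arbitrary effect, it holds for auto-logistic models on broad classes of networks. It fails for two doses and for Gaussian outcomes. For networks of bounded degree, we also give an algorithm that runs in polynomial time whenever every treatment has an inverse-polynomial effect on the variable. Finally, we use these results to show that discrete contagion leaves almost no room for non-interfering causes, and we parameterize the regular categorical distributions of unified chain graphs with unit-level causes.
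\end{abstract}

\maketitle

\section{Motivation}\label{sec:motivation}

Vaccinating a person may protect her contacts, their contacts, and so on. This is known as interference by contagion \citep{OV2014}. A common model for it is a Lauritzen-Wermuth-Frydenberg chain graph (LWF CG) with an edge $V_i \rightarrow D_i$ from the dose given to each unit to its outcome, and an edge $D_i - D_j$ for each pair of units in contact. Such models have been used to estimate causal effects when the network is known \citep{OSL2020,TFS2021} and when it must be learned \citep{BMS2019}. These works assume that the outcome of every unit is recorded. However, one may know who received which dose and yet measure just one variable, e.g. the health of a sentinel individual, the number of cases, or the viral load in the wastewater. It is natural to ask how much of the model such a variable determines.

\citet{P2020} raises a question that looks unrelated. He considers causes that do not interfere, such as a gene that protects a mother without protecting her child. He represents them with dashed edges borrowed from Andersson-Madigan-Perlman chain graphs (AMP CGs), and calls the result unified chain graphs (UCGs). His theory is Gaussian. He leaves open how to parameterize categorical UCGs, and whether singularities prevent them from representing both kinds of causes.

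The two questions are in fact one. A gene does not interfere with the child when two contagion models, one per genotype, give the child the same response to the doses. So, non-interference is possible only to the extent that the response of one variable fails to determine the model. We will see that a Gaussian response determines almost nothing. Our main result is that, for binary outcomes, the response determines everything under mild conditions, and that the model can be recovered from it efficiently. For instance, polynomially many observations of one individual suffice to learn a whole network of bounded degree and logarithmic diameter.

Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:ident} presents the identifiability results, and Section \ref{sec:learning} the learning algorithm. Section \ref{sec:ucg} deals with discrete UCGs. Section \ref{sec:discussion} covers related work and open questions. All the proofs are in Appendix A.

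\section{Preliminaries}\label{sec:preliminaries}

Let $K$ be a set of $n$ units. Unit $i$ receives a dose $V_i \in \{0,\ldots,r-1\}$ and, unless we say otherwise, has an outcome $D_i \in \{0,1\}$. A \emph{contagion model} $(q,x)$ is given by
\begin{equation}\label{eq:model}
p(d|v) \propto q(d) \prod_{i \in K} x_i(v_i)^{d_i},
\end{equation}
where $q$ is a strictly positive distribution and $1=x_i(0), \ldots, x_i(r-1)$ are distinct positive numbers. Apart from requiring that different doses have different effects, this is just the factorization of the LWF CG above \citep{F1990}. The \emph{network} of the model has an edge $i-j$ when $D_i$ and $D_j$ are dependent under $q$ given the other outcomes. Its connected components form the finest partition of $K$ into independent sets of outcomes. The neighbors of $i$ are denoted by $Ne(i)$. Intervening on the doses gives $p(d|v)$, and intervening also on some outcomes amounts to conditioning on them \citep{LR2002}. Thus, $(q,x)$ determines all the direct and spillover effects.

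The doses are \emph{linear} if $x_i(t)=e^{\gamma_i t}$ with $\gamma_i \neq 0$. The \emph{odds} of $i$ are the function $\Theta_i = q(d_i=1,\cdot)/q(d_i=0,\cdot)$ of the other outcomes. We say that $q$ is \emph{logistic at $i$} if $\log \Theta_i$ is affine. The model is \emph{auto-logistic} \citep{B1974} if this holds at every unit, that is,
\[
q(d) \propto \exp\Big(\sum_i h_i d_i + \sum_{i<j} J_{ij} d_i d_j\Big).
\]
Exchanging the two states of $D_i$ replaces $x_i$ by $1/x_i$. The states of an unobserved variable have no names, so we name them such that $x_i(1)<1$.

A \emph{readout} is a variable $Y$ such that $Y \ci V | D$ and $f(d)=E[Y|D=d]$ is not constant. Its \emph{response} is
\[
R(v)=E[Y|V=v]=\sum_d f(d) p(d|v).
\]
The whole triple $(q,x,f)$ is unknown.

We view a function of $d$ as an array with one index per unit, and also as the diagonal operator that multiplies by it. Given matrices $S_i$, the operator $S=\bigotimes_i S_i$ applies $S_i$ to the $i$-th index, and $S_A$ is the product over $i \in A$. The marginal of $q$ over $A$ is $q_A$. A matrix is \emph{monomial} if it has exactly one non-zero entry in each row and column.

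\section{Identifiability from One Variable}\label{sec:ident}

In this section, we study when the response determines the model. We start with two cases where it does not. First, let $D|v \sim \mathcal{N}(\Lambda\, \mathrm{diag}(\gamma) v, \Lambda)$ be a Gaussian LWF model, and let $Y=D_b$. Every connected graph is the network of some covariance matrix $\Lambda'$ with positive entries and $\Lambda'_{bb}=\Lambda_{bb}$. Taking $\gamma'_i=\gamma_i \Lambda_{bi}/\Lambda'_{bi}$ reproduces the distribution of $Y$ for all real doses. So, no connected network can be ruled out. Second, let the outcomes be binary and $r=2$. For any model, the $2^n \times 2^n$ matrix $p(d|v)$ is a tensor product of invertible matrices up to row and column scaling. So, any model reproduces any response for a suitable $f$.

A third dose changes the picture. A projective map of the line is determined by the images of three points. Therefore, given $x$ and $x'$ with $r=3$, there is a unique invertible matrix $S_i$ such that
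\begin{equation}\label{eq:S}
(1,x'_i(t))\, S_i = \lambda_i(t)\, (1,x_i(t)) \quad \text{for } t=0,1,2
\end{equation}
for some scalars with $\lambda_i(0)=1$. The columns of $S_i$ sum to one.

\begin{theorem}\label{the:three}
Let $r=3$, and let $(q,x,f)$ have a connected network and a non-constant $f$. A triple $(q',x',f')$ has the same response if and only if $q'=Sq$ and $f'q'=S(fq)$, with $S$ given by Equation \ref{eq:S}.
\end{theorem}

So, although $q$ and $f$ have exponentially many parameters, at most two per unit remain undetermined. We give two ways of removing them. The first is to assume linear doses, which is the binary counterpart of the Gaussian model above. Then we can even allow for a hidden common cause of the outcomes, which is otherwise hard to tell from contagion \citep{ST2011}. A \emph{mixture with $m$ classes} has a hidden variable $U$ that is independent of $V$ and takes $m$ values with positive probability. Given $U=u$, the outcomes and the readout follow a triple $(q_u,x,f_u)$.

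\begin{theorem}\label{the:linear}
Consider a mixture with $m$ classes and $r \geq (m+1)^2$ linear doses. Assume that the $q_u$ are distinct and have connected networks, and that no $f_u$ is constant. Then, every mixture with at most $m$ classes, linear doses and the same response has the same $x$ and the same set $\{q_u\}$. In particular, without a hidden cause, four linear doses identify $(q,x,f)$ for every connected network.
\end{theorem}

The second way leaves the dose effects arbitrary and assumes an auto-logistic model. The \emph{circles} of a unit are the connected components of the subgraph induced by its neighbors, e.g. its household, its workplace and its club. A network is \emph{branching} if every unit has at least three circles and, for all distinct non-adjacent units $i$ and $l$, at least two circles of $l$ contain no neighbor of $i$. Examples are the square and cubic lattices on large tori, and all the graphs with minimum degree at least three and no cycle shorter than five.

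\begin{theorem}\label{the:main}
Let $r=3$, and let $(q,x,f)$ be auto-logistic with a connected network $H$ and a non-constant $f$. No other auto-logistic triple, with any network, has the same response
\begin{itemize}
\item[(a)] if $H$ is branching, or
\item[(b)] if $H$ has minimum degree at least 14 and $J$ lies outside a Lebesgue null set that depends only on $H$.
\end{itemize}
\end{theorem}

Some condition on the degrees is needed.

\begin{lemma}\label{lem:sharp}
Let $r=3$. If an auto-logistic triple has a unit with at most two neighbors, then a continuum of auto-logistic triples have the same response.
\end{lemma}

Hence, for connected networks with no cycle shorter than five, the model is identifiable if and only if every unit has at least three neighbors.

\section{Learning from One Variable}\label{sec:learning}

In this section, we turn identifiability into an algorithm. In a \emph{trial}, the learner chooses a dose vector $v$ and sees one independent draw of $Y \in [0,1]$. We consider auto-logistic models under the usual boundedness conditions. The degrees are at most $\Delta$, every edge has $\alpha \leq |J_{ij}| \leq \beta$, every $|h_i|$ and $|\log x_i(t)|$ is at most $\beta$, and $|\log x_i(t) - \log x_i(t')| \geq \alpha$ for $t \neq t'$. Hereinafter, $c$ and $C$ denote positive constants that depend only on $\Delta$, $\alpha>0$ and $\beta$.

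The \emph{contrast} of unit $i$ at $w$ is the largest difference between two values of $R$ obtained by setting $w_i$ to 0, 1 or 2. The readout has \emph{visibility} $\kappa>0$ if the contrast of every unit, averaged over $w \in \{0,1,2\}^K$, is at least $\kappa$.

\begin{theorem}\label{the:learn}
Assume that (a) there are four linear doses, or (b) there are three doses and the network is branching. There is an algorithm that, given the bounds above and $\kappa$, returns with probability at least $1-\delta$ the exact network and all the parameters $h_i$, $J_{ij}$ and $\log x_i(t)$ to within $\epsilon$. Its number of trials and its running time are polynomial in $n$, $1/\kappa$, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

The algorithm does not know $f$, and it requires neither correlation decay nor positive couplings. The next lemma bounds the visibility of two natural readouts.

\begin{lemma}\label{lem:visible}
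(i) If $Y=\sum_i D_i/n$ and all $J_{ij} \geq 0$, then the visibility is at least $c/n$. (ii) If $Y=D_b$ and the largest distance from $b$ to a unit is $L<\infty$, then the visibility is at least $c^{L+1}$. (iii) If moreover $\beta\Delta<4$, then estimating every $h_i$ to within $\beta/2$ with probability $2/3$ requires $c\,(4/(\beta\Delta))^{2L}$ trials in the worst case.
\end{lemma}

Thus, in the setting of Theorem \ref{the:learn}, polynomially many case counts suffice under positive contagion. Polynomially many observations of one sentinel suffice whenever the diameter is $O(\log n)$, and the exponential dependence on the diameter is unavoidable.

\section{Non-Interference in Discrete Unified Chain Graphs}\label{sec:ucg}

In this section, we return to the questions of \citet{P2020}. The following corollary concerns a cause that may act on as many units as it likes, as long as it does not interfere with one of them.

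\begin{corollary}\label{cor:nogo}
Let $p(d|v,g)$ be a contagion model for each value $g$ of a variable $G$, and let $D_b \ci G | V$ for some unit $b$. Assume that all the models have four linear doses and one has a connected network, or that all are auto-logistic with three doses and one is covered by Theorem \ref{the:main}. Then, the models differ only by exchanging the states of some units. If dose 1 lowers the odds of every unit for every $g$, then $D \ci G | V$.
\end{corollary}

In the last case, a gene that does not protect the child cannot protect the mother either. Next, we describe what remains possible without parametric assumptions. Let each $D_i$ have $k$ states, and let the network $H$ have no isolated unit. Each unit has an interfering cause $V_i \rightarrow D_i$ with $r \geq k+1$ values, and a non-interfering cause $G_i \dashrightarrow D_i$ with values $0,\ldots,m-1$. We define the discrete model of this UCG as the positive distributions $p(d|v,g)$ that satisfy, for all $i$, the following two separations of the graph:
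\begin{itemize}
\item[(U1)] $D_i \ci (D_{K \setminus (Ne(i) \cup \{i\})}, V_{K \setminus \{i\}}) \,|\, D_{Ne(i)}, V_i, G$, and
\item[(U2)] $D_{K \setminus \{i\}} \ci G_i \,|\, V, G_{K \setminus \{i\}}$.
\end{itemize}
By the Hammersley-Clifford theorem, U1 means that
\[
p(d|v,g) \propto q^g(d) \prod_i a_i^g(v_i)_{d_i},
\]
where $q^g$ factorizes over the cliques of $H$, each $a_i^g(t)$ is a positive row vector with first entry one, and $a_i^g(0)=(1,\ldots,1)$. We call $p$ \emph{regular} if two conditions hold for all $g$. First, any $k$ of the vectors $a_i^g(0),\ldots,a_i^g(k)$ are linearly independent. Second, for every edge $i-j$ and all values of the other outcomes, the $k \times k$ table of $q^g$ is non-singular. A unit is \emph{simplicial} if its neighbors are pairwise adjacent.

\begin{theorem}\label{the:ucg}
The regular distributions of the UCG are exactly those of the form
\begin{equation}\label{eq:ucg}
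p(d|v,g) \propto \Big[\bigotimes_i S_i(g_i)\, q\Big](d)\ \prod_i \big[a_i(v_i) S_i(g_i)^{-1}\big]_{d_i}
\end{equation}
whose bracketed factors are positive and satisfy the regularity conditions. Here, $q=q^0$ and $a_i=a_i^0$ are as above, $S_i(0)=I$, and $S_i(g_i)$ is an invertible matrix with unit column sums that is a permutation matrix unless $i$ is simplicial. The parameters are unique. The regular distributions form a smooth manifold of dimension
\[
\dim(H) + n(k-1)(r-1) + n_0\, k(k-1)(m-1),
\]
where $\dim(H)$ is the dimension of the undirected model and $n_0$ is the number of simplicial units.
\end{theorem}

So, there are no singularities at regular distributions, but there is another obstacle. A dashed edge can have a proper effect in a pair or a closed household. As soon as a unit has two contacts that do not meet, the edge can only permute the states of the unit.

\section{Discussion}\label{sec:discussion}

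We have shown that binary contagion imprints the whole model on the response of every variable that depends on the outcomes. This makes the model learnable from one variable, and it nearly excludes non-interference.

Auto-logistic models are Ising models, and several works on the latter are related to ours. \citet{B2015} learns them in polynomial time under the same kind of boundedness conditions, with all the variables observed. \citet{JST2019} also apply external fields, but the fields are known and all the variables are observed. \citet{BKMM2018} allow hidden variables in ferromagnetic models, and learn the distribution of the observed ones. \citet{SC2017} identify quantum spin chains from one probe, using time evolution and a known form of the Hamiltonian. We know of no published result that recovers an unknown network from the equilibrium mean of one unknown function under fields of unknown strength.

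Three of our tools have clear precedents. \citet{SS2014} recover a partition function from an average by rational interpolation and the absence of common factors, in order to prove hardness results with known fields. The maps $q \mapsto Sq$ are the holographic transformations of \citet{V2008}. When the $S_i$ are stochastic they represent independent noise, which is known to cause non-identifiability on three nodes \citep{BMS2013} and at the leaves of trees \citep{KSC2020}. Lemma \ref{lem:sharp} is of the same nature. Finally, we follow \citet{AMR2009} in using Kruskal's theorem for identifiability.

Our results assume that Equation \ref{eq:model} is correct, so that a dose reaches other units only through contagion. They also assume repeated trials on the same network. The exponent in Theorem \ref{the:learn} is not explicit, and we do not claim that the algorithm is practical. We leave open (i) the best degree bound in Theorem \ref{the:main}(b), (ii) whether two doses suffice when $f$ is known, and (iii) the extension of Section \ref{sec:ident} to more than two states.

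\section*{Appendix A: Proofs}

For an array $u$, let $P_u(z)=\sum_d u(d) \prod_i z_i^{d_i}$. We write $Z=P_q$ and $F=P_{fq}$, so that $R(v)$ is the value of $F/Z$ at $x(v)=(x_i(v_i))_i$. These polynomials have degree at most one in each variable. Hence, the factors in any factorization involve disjoint sets of variables. It follows that $P_{q_B}$ is irreducible for each connected component $B$ of the network, and that $Z=\prod_B P_{q_B}$. We also use repeatedly that an affine function of binary variables with at least two non-zero coefficients takes at least three values.

\begin{lemma}\label{lem:block}
Let two triples with $r=3$ have the same response, and let it depend on $v_i$. Let $B$ be the component of $i$ in the network of $q$. Then, $q'=(S_B q_B) \otimes q'_{K \setminus B}$.
\end{lemma}

\begin{proof}
Equation \ref{eq:S} implies that, for every array $u$,
\begin{equation}\label{eq:transport}
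P_{Su}(x'(v)) = P_u(x(v)) \prod_j \lambda_j(v_j).
\end{equation}
Let $\tilde Z=P_{S^{-1}q'}$ and $\tilde F=P_{S^{-1}(f'q')}$. Then, $F \tilde Z - \tilde F Z$ vanishes at every $x(v)$. It has degree at most two in each variable, and each variable takes three values. So, $F \tilde Z = \tilde F Z$.

If $P_{q_B}$ divided $F$, then $F/Z$ would not involve $z_i$. Thus, it divides $\tilde Z$, and the quotient involves no variable in $B$. This gives $q'=(S_B q_B) \otimes u$ for some $u$. Since $S_B q_B$ sums to one, $u=q'_{K \setminus B}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:three}]
Sufficiency follows from Equation \ref{eq:transport}. For necessity, $F-\lambda Z$ is a non-zero polynomial for every scalar $\lambda$, so it does not vanish at all the points $x(v)$. Hence, $R$ is not constant. Lemma \ref{lem:block} with $B=K$ gives $q'=Sq$. Then, $\tilde Z=Z$ and so $\tilde F=F$.
\end{proof}

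\begin{proof}[Proof of Theorem \ref{the:linear}]
Let $\pi_u$ be the probability of class $u$. The response is $\sum_u \pi_u F_u/Z_u$ evaluated at $z_i=e^{\gamma_i v_i}$, which makes sense for all real $v$. Multiply $R-R'$ by all the denominators. As a function of $v_i$, the result is a linear combination of the functions $e^{(a \gamma_i + b \gamma'_i) v_i}$ with $0 \leq a,b \leq m$. Such a combination vanishes identically or has fewer than $(m+1)^2$ real zeros. Applying this to one coordinate at a time gives $R=R'$ on $\mathbb{R}^K$.

The $Z_u$ are irreducible and pairwise non-proportional, and $Z_u$ does not divide $F_u$. So, the denominator of $\sum_u \pi_u F_u/Z_u$ in lowest terms is $\prod_u Z_u$. In particular, we can fix real values of the other doses such that $R$ is not constant in $v_i$. Then, $R$ is a constant plus a linear combination of functions $1/(1+\theta_u e^{\gamma_i v_i})$ with $\theta_u>0$. Its complex poles nearest to the real axis lie at distance $\pi/|\gamma_i|$ from it. The same applies to $R'$, so $\gamma_i=\gamma'_i$ by our naming of the states.

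The two rational functions of $z$ therefore coincide, and each $Z_u$ divides some $Z'_{u'}$. As $Z_u$ has degree one in every variable and both distributions sum to one, $q_u=q'_{u'}$. This accounts for all the classes of the second mixture. If $m=1$, then also $F=F'$.
\end{proof}

For Theorem \ref{the:main}, we use the following case of the theorem of \citet{K1977}. Let $u=u_1 \otimes u_2 \otimes u_3$ and $u'=u'_1 \otimes u'_2 \otimes u'_3$, where $u_a$ and $u'_a$ are linearly independent for $a=1,2,3$. Then, $u+u'$ has tensor rank two and its two summands are unique.

\begin{lemma}\label{lem:two}
Let $u$ and $u'$ be as above. Let $T=T_1 \otimes T_2 \otimes T_3$ be diagonalizable with positive eigenvalues. Let $M$ be an invertible non-monomial $2 \times 2$ matrix such that
\[
T(M_{00} u + M_{01} u') = M_{10} u + M_{11} u'.
\]
Then, $M$ has no zero entry, $Tu=(M_{10}/M_{00}) u$ and $Tu'=(M_{11}/M_{01}) u'$.
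\end{lemma}

\begin{proof}
The tensor ranks of the two sides are the numbers of non-zero entries in the two rows of $M$. These numbers are thus equal, and they equal two because $M$ is invertible and not monomial. By uniqueness, either the claim holds or $Tu \propto u'$ and $Tu' \propto u$. In the latter case, $u$ is an eigenvector of $T^2$ and hence of $T$, which gives the contradiction $u' \propto u$.
\end{proof}

Assume now that $q'=Sq$ is logistic at $i$. Let $s_{ab}$ be the entries of $S_i$, and define
\[
q_0=q(d_i=0,\cdot), \qquad \phi_a=s_{a0}+s_{a1}\Theta_i, \qquad \psi_a=\phi_a q_0
\]
for $a=0,1$. Then, $q'(d_i=a,\cdot)=S_{K \setminus \{i\}} \psi_a$ and so
\begin{equation}\label{eq:T}
T \psi_0 = \psi_1 \quad \text{with} \quad T=S_{K \setminus \{i\}}^{-1}\, \Theta'_i\, S_{K \setminus \{i\}} = \bigotimes_{j \neq i} T_j.
\end{equation}
Each $T_j$ is diagonalizable with positive eigenvalues, and it is scalar if $\Theta'_i$ does not depend on $d_j$. Since its trace is positive, $T_j$ is diagonal whenever it is monomial. The next lemma is stated locally because the learning algorithm needs it in this form.

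\begin{lemma}\label{lem:local}
Let $H$ be branching, and let $A$ contain all the units within distance two of $N' \cup \{i\}$ in $H$. Let $q$ and $q'=Sq$ be positive distributions over $A$, with every $S_j$ invertible. Assume that $q'$ is logistic at $i$ with odds that depend only on $N'$. Assume that $q$ is logistic at every unit $l$ within distance one of $N' \cup \{i\}$, with odds that depend exactly on $Ne(l)$. Then, $S_i$ is monomial.
\end{lemma}

\begin{proof}
We use Equation \ref{eq:T} with $A$ in place of $K$.

\emph{Step 1: $T_l$ is diagonal for all $l \notin Ne(i) \cup \{i\}$.} Assume that it is not. Then, $l \in N'$ and $M=T_l$ is not monomial. Write $Ne(l)=C_1 \cup C_2 \cup C_3$, where $C_2$ and $C_3$ are circles without neighbors of $i$, and $C_1$ is the union of the other circles. Accordingly, $\Theta_l=\Gamma_1 \otimes \Gamma_2 \otimes \Gamma_3$. For each configuration $y$ of the units outside $Ne(l) \cup \{i,l\}$, we have
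\[
w^y=\psi_0(d_l=0,\cdot,y)=w_1 \otimes w_2 \otimes w_3,
\]
where $w_2$ and $w_3$ are positive, and $w_1=\phi_0(\cdot,y)\, \xi$ for a positive vector $\xi$ over $C_1$.

For both $\psi_0$ and $\psi_1$, the slice $d_l=1$ equals $\Theta_l$ times the slice $d_l=0$. This relation is unaffected by operators on the indices in $y$. So, Equation \ref{eq:T} gives
\begin{equation}\label{eq:l}
\Theta_l (M_{00} u + M_{01} u') = M_{10} u + M_{11} u'
\end{equation}
with $u=T_{Ne(l)} w^y$ and $u'=T_{Ne(l)} \Theta_l w^y$. Call $y$ good if $w_1$ and $\Gamma_1 w_1$ are linearly independent. For good $y$, Lemma \ref{lem:two} shows that $u$ and $u'$ are eigenvectors of $\Theta_l$, with two eigenvalues that do not depend on $y$.

Suppose that every $y$ with $w^y \neq 0$ is good. Then, $\Theta_l$ takes at most two values on the support of $T\psi_0=\psi_1$. However, this support is non-empty and invariant under changes of the outcomes in $C_2 \cup C_3$, and such changes produce at least three values of $\Theta_l$.

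So, some $w_1 \neq 0$ is an eigenvector of $\Gamma_1$. Since $\Gamma_1$ changes along every edge of the cube $\{0,1\}^{C_1}$, no two adjacent points lie in the support of $\phi_0(\cdot,y)$. This forces $C_1 \subseteq Ne(i)$ and $s_{00} s_{01} \neq 0$. Then, $\Theta_i$ also changes along every edge, so no two adjacent points are zeros of $\phi_0(\cdot,y)$. The zeros thus form a parity class of the cube, on which $\log \Theta_i$ is constant. In dimension three or more, a parity class spans the whole space affinely. Hence, $|C_1| \leq 2$.

Two circles of $i$ contain no neighbor of $l$. Pick one unit in each. These units are not adjacent to $C_1$. Changing their outcomes in $y$ leaves $\xi$ unchanged up to scale, and it multiplies $\Theta_i(\cdot,y)$ by at least three different constants. So, $w_1$ runs through at least three directions in the plane $E$ spanned by $\xi$ and $\Theta_i(\cdot,y) \xi$. For each of them, $u_1=T_{C_1} w_1$ and $u'_1=T_{C_1} \Gamma_1 w_1$ are eigenvectors of $\Gamma_1$. For good configurations, this holds because $u$ and $u'$ are eigenvectors of $\Theta_l$. For the others, $u'_1 \propto u_1$ and Equation \ref{eq:l} reads $\Gamma_1 u_1 \otimes X = u_1 \otimes X'$ with $X' \neq 0$.

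A plane that contains three eigendirections lies in an eigenspace. So, $T_{C_1} E$ and $T_{C_1} \Gamma_1 E$ lie in eigenspaces of $\Gamma_1$. This is impossible if $|C_1|=1$, because $\Gamma_1$ is not scalar. If $|C_1|=2$, then $\Gamma_1$ has at least three distinct eigenvalues in dimension four. The two planes then coincide, so $\Gamma_1 E=E$. This is impossible too, because $\xi$, $\Gamma_1 \xi$ and $\Gamma_1^2 \xi$ are linearly independent.

\emph{Step 2: $S_i$ is monomial.} Assume that it is not. Split $Ne(i)$ into three non-empty unions of circles. For each configuration $y$ of the units outside $Ne(i) \cup \{i\}$, the array $w=q_0(\cdot,y)$ is a product of three positive vectors. By Step 1, Equation \ref{eq:T} restricts to
\[
\tau(y)\, T_{Ne(i)} (s_{00} w + s_{01} \Theta_i w) = s_{10} w + s_{11} \Theta_i w
\]
with $\tau(y)>0$. Applying Lemma \ref{lem:two} for every $y$ gives $Tq_0=\lambda q_0$ and $T \Theta_i q_0=\lambda' \Theta_i q_0$, where $\lambda=s_{10}/s_{00}$ and $\lambda'=s_{11}/s_{01}$ are distinct. Hence, $(T-\lambda)(T-\lambda')\psi_0=0$, that is,
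\[
(\Theta'_i-\lambda)(\Theta'_i-\lambda')\, q'(d_i=0,\cdot)=0.
\]
As $q'$ is positive, $\Theta'_i$ takes at most two values. As $T$ is not scalar, it acts on exactly one index $j \in N'$. Then, $Tq_0=\lambda q_0$ implies that $\Theta_j$ is constant when $d_i=0$. This contradicts that $j$ has at least three neighbors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Any triple with the same response has $q'=Sq$ by Theorem \ref{the:three}. It suffices to show that every $S_i$ is monomial. Indeed, $S_i$ is then a permutation matrix, and the transposition would give $x'_i=1/x_i$, which our naming of the states excludes. Part (a) thus follows from Lemma \ref{lem:local} with $A=K$.

For part (b), it suffices to show that all the $T_j$ in Equation \ref{eq:T} are monomial. Then, $T$ is diagonal and we can cancel $q_0$ to get $T\phi_0=\phi_1$. Split the indices into three groups, each containing a neighbor of $i$. If $S_i$ were not monomial, Lemma \ref{lem:two} with $u=1$ and $u'=\Theta_i$ would give $T=s_{10}/s_{00}=s_{11}/s_{01}$, contradicting invertibility.

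Fix $i \neq j$. Let $\mathcal{B}$ be the set of couplings $J$ on $H$ for which $T\psi_0=\psi_1$ holds for some invertible $S_i$ and some invertible product $T$ with $T_j$ not monomial. We prove that $\mathcal{B}$ is null. Changing the intercepts $h$ conjugates the factors of $T$ by diagonal matrices and rescales a column of $S_i$. So, $\mathcal{B}$ does not depend on $h$, and we may take
\[
q_0=\exp\Big(\sum_{m<l,\ m,l \neq i} J_{ml}\, \sigma_m \sigma_l/4\Big) \quad \text{with } \sigma_m=2d_m-1.
\]

Choose two neighbors $i_1,i_2 \neq j$ of $i$, and let $W=K \setminus \{i,i_1,i_2\}$. The subgraph induced by $W$ has minimum degree at least 11. So, a maximum cut of it contains at least six edges at every unit. Let $l_1$, $l_2$ and $l_3$ be neighbors of $j$ across the cut. Let $\mathcal{O}$ be the direct sum of the following spaces of operators: the scalars, the traceless matrices on each single index $m \neq i$, and the span of the products of two traceless matrices on each pair of indices $(j,l_a)$.

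\emph{Claim.} For almost all $J$, the map $O \mapsto O(\phi q_0)$ is injective on $\mathcal{O}$ for all $\phi=s+s'\Theta_i$ with $(s,s') \neq (0,0)$.

Failure of injectivity is an algebraic condition on the variables $e^{J/4}$ and the point $(s:s')$ of the complex projective line. Projection along a projective line preserves Zariski closed sets. So, it suffices to find one $J$ for which injectivity holds at every complex $(s:s')$. We take $J$ to be non-zero exactly on the following edges:
\begin{itemize}
\item The edges of the cut, except the three edges $j-l_a$. They form a bipartite graph $H'$ over $W$ with minimum degree at least three.
\item Two edges from $i_1$ and two from $i_2$, to four distinct units in $W \setminus \{j\}$.
\item The edges $i-i_1$ and $i-i_2$, with couplings such that $\Theta_i$ takes four values. Then, $\phi(\sigma_{i_1},\sigma_{i_2})$ has at most one zero.
\end{itemize}

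Let $O(\phi q_0)=0$. Fix $(\sigma_{i_1},\sigma_{i_2})$ with $\phi \neq 0$, and divide by $\phi q_0$. A traceless matrix on $m \in W$ contributes
\[
(a_m+b_m\sigma_m) \prod_{l \in Ne_{H'}(m)} (1-t_{ml}\,\sigma_m\sigma_l) + c_m\sigma_m,
\]
where $t_{ml}=\tanh(J_{ml}/2) \neq 0$ and $(a_m,b_m,c_m)$ are linear coordinates for the matrix. Expand this in square-free monomials. The product of $\sigma_m$ with the spins of three neighbors has a non-zero multiple of $a_m$ as its coefficient. With two neighbors we get a non-zero multiple of $b_m$, and with none we get $b_m+c_m$. So, the part that is odd in $\sigma_m$ determines the matrix.

A product of matrices on $j$ and $l_a$ contributes the product of two such functions, which involve disjoint sets of spins. No other term involves both $\sigma_j$ and $\sigma_{l_a}$. Taking the part that is odd in both shows that the $(j,l_a)$ component of $O$ is zero. Next, $H'$ has no triangles, and the terms of $i_1$ and $i_2$ involve only two spins of $W$ each. So, the product of $\sigma_m$ with the spins of two or three neighbors occurs only in the term of $m$. Hence, $a_m=b_m=0$.

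Now let $(\sigma_{i_1},\sigma_{i_2})$ vary, and let $M$ be the component of $O$ on $i_1$. The coefficient in $O(\phi q_0)/q_0$ of the product of the two spins attached to $i_1$ is a non-zero multiple of $M(\sigma_{i_1},-\sigma_{i_1})\, \phi(-\sigma_{i_1},\sigma_{i_2})$. Since $\phi$ has at most one zero, $M$ is diagonal. The same holds for $i_2$. Thus, $O$ multiplies by an affine function that vanishes wherever $\phi \neq 0$. So, $O=0$ and the claim is proven.

Assume that $\mathcal{B}$ is not null. It is semialgebraic in the variables $e^{J/4}$. So, it contains an open set on which $S_i$ and the $T_m$ can be chosen as smooth functions of $J$ \citep[Chapter 2]{BCR1998}. Take a point of this set that satisfies the claim. There is a non-zero direction $(\nu_1,\nu_2,\nu_3)$ in the coordinates $J_{jl_a}$ along which the two projective points $(s_{00}:s_{01})$ and $(s_{10}:s_{11})$ have zero derivative. In this direction, the derivative of each $\psi_a$ is $Q\psi_a$ plus a multiple of $\psi_a$, where $Q=\sum_{a=1}^3 \nu_a \sigma_j \sigma_{l_a}/4$. Differentiating $T\psi_0=\psi_1$ gives
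\[
\Big(TQT^{-1}-Q+\sum_m \dot T_m T_m^{-1}+\lambda\Big)\psi_1=0
\]
for some scalar $\lambda$. The operator belongs to $\mathcal{O}$, so it is zero. For an $a$ with $\nu_a \neq 0$, this gives
\[
T_j \sigma_j T_j^{-1} \otimes T_{l_a} \sigma_{l_a} T_{l_a}^{-1} = \sigma_j \otimes \sigma_{l_a}.
\]
Then, $T_j \sigma_j T_j^{-1}=\pm\sigma_j$ and $T_j$ is monomial, which is a contradiction. The union of the sets $\mathcal{B}$ over $i$ and $j$ is the required null set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
Let $i$ be the unit. Take $S_i=\left(\begin{smallmatrix}1-s&t\\s&1-t\end{smallmatrix}\right)$ with small $(s,t)$, and $S_j=I$ for $j \neq i$. Define $q'=Sq$ and $f'=S(fq)/q'$, and define $x'$ by Equation \ref{eq:S}. This is a valid triple, it has the same response by Equation \ref{eq:transport}, and different $(s,t)$ give different $x'$. Only the interactions within $Ne(i) \cup \{i\}$ change, so $q'$ is auto-logistic if $|Ne(i)| \leq 1$. If $Ne(i)=\{j,l\}$, then $q'$ is auto-logistic when the mixed difference in $(d_j,d_l)$ of
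\[
\log(s+(1-t)\Theta_i)-\log(1-s+t\Theta_i)
\]
vanishes. It vanishes at $(0,0)$, where its derivative in $t$ is $-e^{h_i}(e^{J_{ij}}-1)(e^{J_{il}}-1) \neq 0$. The implicit function theorem gives a curve of solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:learn}]
Let $s=(\Delta+1)(\Delta^2+1)$. Consider a set $A$ of at most $s$ units that contains $i$. Fixing the doses outside $A$ and summing out the outcomes outside $A$ gives a triple over $A$ with the same $x_j$ and the same response. We call it a true local triple. Its function $f$ lies in $[0,1]$, and the log-linear coefficients of its distribution are bounded by $C$. At every unit whose neighbors are all in $A$, it has the same odds as the full model. A \emph{local triple} is any triple over $A$ that satisfies these bounds and the assumptions on the doses.

Compare a true local triple $(q,x,f)$ with a local triple $(q',x',f')$. Let $e$ be the largest difference between their responses, and let $\omega$ be the largest contrast of $i$ in the former. We claim that
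\begin{align}
(\omega\, \|x'_i-x_i\|_\infty)^C &\leq C e, \label{eq:L1}\\
(\omega\, \|\Theta'_i-\Theta_i\|_\infty)^C &\leq C \big(e+\max_{j \in A}\|x'_j-x_j\|_\infty\big). \label{eq:L2}
\end{align}
In case (b), we claim Equation \ref{eq:L1} only when $q'$ is logistic at $i$ with odds that depend only on a set $N'$, and $A$ contains all the units within distance two of $N' \cup \{i\}$.

We use the {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{BCR1998}: if $g_1$ and $g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_2=0$ implies $g_1=0$, then $|g_1|^C \leq C|g_2|$ for some $C$. Up to relabeling, there are boundedly many choices of $A$, $i$, $N'$ and the subgraph induced by $A$. For each choice, consider all the pairs of local triples with the logistic properties above, where the first has $\alpha \leq |J| \leq \beta$ on the edges concerned. They form a compact semialgebraic set. So, it suffices to check that the left sides vanish when $\omega>0$ and the right sides vanish.

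For Equation \ref{eq:L2}, this is Lemma \ref{lem:block} with $S=I$. For Equation \ref{eq:L1} in case (a), fix the other doses such that the response depends on $v_i$, and apply Theorem \ref{the:linear} to the single unit $i$. In case (b), Lemma \ref{lem:block} shows that $(S_Bq_B) \otimes q_{A \setminus B}$ is positive and has the same odds at $i$ as $q'$. Applying Lemma \ref{lem:local} to it gives $S_i=I$, and so $x'_i=x_i$.

The algorithm uses three tolerances. Let $\epsilon_2=\min(\epsilon,\alpha,1)/20$, $\epsilon_1=c(\kappa\epsilon_2)^C$ and $\eta=c(\kappa\epsilon_1)^C$, for suitable constants. It has three stages.

\emph{Sampling.} A uniformly random $w$ gives unit $i$ a contrast of at least $\kappa/2$ with probability at least $\kappa/2$. Draw $O(\kappa^{-1}\log(n/\delta))$ vectors and estimate their contrasts to within $\kappa/8$. This yields, for each $i$, a vector $w^i$ with contrast at least $\kappa/4$. Then, estimate $R$ to within $\eta$ at every vector that differs from some $w^i$ in at most $s$ coordinates. By Hoeffding's inequality, polynomially many trials achieve all this with probability at least $1-\delta$.

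When working on unit $i$ and a set $A$, fix the doses outside $A$ as in $w^i$, so that $\omega \geq \kappa/4$. A local triple \emph{fits} if its response is within $2\eta$ of the estimates, which implies $e \leq 3\eta$. Local triples have boundedly many parameters, and the response is Lipschitz in them. So, all the searches below can be run in polynomial time over a grid of mesh $c\eta$. We use the log-linear coefficients as coordinates for $q'$, so that rounding preserves zero coefficients.

\emph{Dose effects.} In case (a), let $\hat x_i$ come from any fitting triple over $\{i\}$. In case (b), search for $\hat x_i$ and a set $N'$ of size at most $\Delta$ with the following property. For every $A \supseteq N' \cup \{i\}$ of size at most $s$, some fitting triple has $\|x'_i-\hat x_i\|_\infty \leq \epsilon_1$ and is logistic at $i$ with odds that depend only on $N'$. The rounded true $x_i$ with $N'=Ne(i)$ has this property. For any candidate that has it, one of the sets tested consists of the units within distance two of $N' \cup \{i\}$. In both cases, Equation \ref{eq:L1} gives $\|\hat x_i-x_i\|_\infty \leq 2\epsilon_1$.

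\emph{Network.} For each $i$ and $A$, find a fitting triple with $\|x'_j-\hat x_j\|_\infty \leq 3\epsilon_1$ for all $j \in A$. The rounded true local triple is one. By Equation \ref{eq:L2}, the log odds $\ell_A$ of $i$ in the triple found are within $\epsilon_2$ of those in the true local triple. The latter equal $h_i+\sum_j J_{ij}d_j$ whenever $A \supseteq Ne(i)$. Search for a set $N'$ of size at most $\Delta$ such that $\|\ell_A-\ell_{N' \cup \{i\}}\|_\infty \leq 2\epsilon_2$ for all $A \supseteq N' \cup \{i\}$ of size at most $s$. The set $Ne(i)$ passes this test. For any set that passes, taking $A=N' \cup Ne(i) \cup \{i\}$ shows that $\ell_{N' \cup \{i\}}$ is within $3\epsilon_2$ of $h_i+\sum_j J_{ij}d_j$. This gives $h_i$ and every $J_{ij}$ to within $6\epsilon_2$. Thresholding at $\alpha/2$ gives the network.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:visible}]
All the conditional probabilities of a single outcome lie in $[c,1-c]$. Moreover, $E[Y|D_i,w]$ does not depend on $w_i$, and its slope in $D_i$ is $\mathrm{cov}(Y,D_i|w)/\mathrm{var}(D_i|w)$. Changing $w_i$ changes the logit of $D_i$ by at least $\alpha$. So, the contrast of $i$ at $w$ is at least $c\,|\mathrm{cov}(Y,D_i|w)|$.

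For part (i), the covariances between outcomes are non-negative \citep{FKG1971}. Hence, $\mathrm{cov}(Y,D_i|w) \geq \mathrm{var}(D_i|w)/n \geq c/n$.

For part (ii), the case $i=b$ is clear. Otherwise, take a shortest path from $b$ to $i$. Let $B$ be the set of units outside the path that are adjacent to it, so that $|B| \leq \Delta(L+1)$. Fix the doses outside $B$, and let $\mu$ be the distribution of the outcomes when $w_B=0$. Define
\[
Z_{aa'}(z)=\sum_{d:\, d_b=a,\, d_i=a'} \mu(d) \prod_{j \in B} z_j^{d_j}, \qquad \Pi=Z_{00}Z_{11}-Z_{01}Z_{10}.
\]
Then, $\Pi(0)=\mu(D_B=0)^2\, \mathrm{cov}_\mu(D_b,D_i|D_B=0)$. Given $D_B=0$, the path is a Markov chain whose consecutive log odds ratios are at least $\alpha$ in absolute value. The covariance is a variance times the product of the regression slopes along the chain. So, $|\Pi(0)| \geq c^{L+1}$. The polynomial $\Pi$ has degree at most two in each variable. Lagrange interpolation thus gives $|\Pi(0)| \leq C^{|B|} |\Pi(x(w_B))|$ for some $w_B \in \{0,1,2\}^B$. Finally, $|\Pi(x(w_B))| \leq C^{|B|}\, |\mathrm{cov}(D_b,D_i|w)|$. So, at least a fraction $3^{-|B|}$ of the dose vectors have contrast at least $c^{L+1}$.

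For part (iii), let $i$ be at distance $L$ from $b$. Compare two models that differ only in having $h_i=\beta$ or $h_i=-\beta$. Changing $d_l$ changes the conditional probability of $D_j$ by at most $M_{jl}=|J_{jl}|/4$, and the rows of $M$ sum to at most $\rho=\beta\Delta/4<1$. By Dobrushin's comparison theorem \citep[Theorem 8.20]{G2011}, the responses differ by at most $\sum_t (M^t)_{bi} \leq \rho^L/(1-\rho)$. So, each trial contributes at most $C\rho^{2L}$ to the Kullback-Leibler divergence. The chain rule and Pinsker's inequality give the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nogo}]
The readout $Y=D_b$ has the same response for every $g$. Rename the states in each model such that $x_i(1)<1$, and apply Theorem \ref{the:linear} or \ref{the:main}. Under the last assumption, no renaming is needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:ucg}]
Let $p$ be regular, and let $g$ and $g'$ differ only at $i$. For $j \neq i$, the vector $a_j^g(t)$ is determined by how the distribution of $D_{K \setminus \{i\}}$ changes with $v_j$. So, $a_j^g=a_j^{g'}$ by U2. That is, $a_j^g$ depends only on $g_j$.

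View $q^g$ as a matrix with rows indexed by $d_i$. It has rank $k$, because $i$ has a neighbor. Giving dose $t$ to $i$ and dose 0 to the other units, U2 yields $a_i^{g'}(t)\, q^{g'} = \lambda_t\, a_i^g(t)\, q^g$ with $\lambda_t>0$ and $\lambda_0=1$. The doses $0,\ldots,k-1$ show that $q^{g'}=Sq^g$ for an invertible $k \times k$ matrix $S$. Since $q^g$ has rank $k$, we get $a_i^{g'}(t) S=\lambda_t a_i^g(t)$ for all $t$. The case $t=0$ says that $S$ has unit column sums. A projective map is determined by the images of $k+1$ points in general position. So, $S$ is determined by $a_i^g$ and $a_i^{g'}$, and it depends only on $g_i$ and $g'_i$. Changing the coordinates of $g$ one at a time from zero gives Equation \ref{eq:ucg}.

Suppose that $i$ has non-adjacent neighbors $j$ and $l$, and fix all the other outcomes. The slice $d_i=e$ of $q^g$ is a matrix $u_e \otimes u'_e$ of rank one in $(d_j,d_l)$. By regularity, the $u_e$ are linearly independent, and so are the $u'_e$. Therefore, the rank of a slice of $Sq^g$ is the number of non-zero entries in the corresponding row of $S$. This rank is one, because $q^{g'}$ factorizes over $H$. So, $S$ is monomial and hence a permutation matrix.

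Conversely, consider Equation \ref{eq:ucg}. Permuting states preserves factorization over the cliques. If $i$ is simplicial, then all the factors that involve $d_i$ can be merged into one function on the clique $Ne(i) \cup \{i\}$. So, any matrix on index $i$ preserves the factorization too. This gives U1. Summing over $d_i$ cancels $S_i(g_i)$ against its inverse. In particular, the normalizing constant does not depend on $g$, and U2 follows.

Finally, positivity and regularity are open conditions on the parameters, and they hold for generic $q$ and $a$ when every $S_i(g_i)=I$. We recover $q$ as $p(\cdot|0,0)$, the $a_i^g$ as ratios of probabilities, and the $S_i(g_i)$ as rational functions of the $a_i^g$. So, the parameterization has a smooth left inverse defined near its image, and it is an embedding. Counting the continuous parameters gives the dimension.
\end{proof}

\end{document}
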